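\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal L}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{\textbf{Boltzmann generators without the curse of dimensionality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known approximation theorems for Boltzmann generators allow the size of the network to grow exponentially with the number of atoms. We prove polynomial bounds. Consider $N$ atoms with bonded, Coulomb and Lennard-Jones interactions. Suppose that the Boltzmann density $\rho$ splits into $K$ windows, each of which can be annealed with Langevin relaxation time at most $\tau$. Then there is a RealNVP flow on $\R^{3N}$, of size polynomial in $N$, $K$, $\tau$, $1/\eps$ and the parameters of the potentials, whose density $q$ satisfies $\rho\le(1+\eps)q$ at every configuration. Thus all importance weights are at most $1+\eps$. Transition times between windows do not enter. For error $\eps$ in $L^1$, four coupling layers of polynomial size suffice, and the whole flow and its inverse can be given polynomial Lipschitz constants. The proof rests on a damped Moser equation, a one-sided maximum principle which deals with collisions, and a discretization whose errors only add up. As examples we obtain polynomial-size generators for mixtures of convex wells and for a soft-sphere gas at fixed density.
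\end{abstract}

\section{Introduction}

This paper is about how large a Boltzmann generator needs to be.

A Boltzmann generator \cite{NOKW19} is an invertible neural network which carries a Gaussian on $\R^{3N}$ to an approximation $q$ of the Boltzmann density $\rho$ of $N$ atoms. It produces independent samples, and since $q$ can be evaluated exactly, the remaining bias can be removed by the weights $\rho/q$. The hope is that such networks overcome metastability at a cost which grows moderately with $N$. Experience with flows for large systems has raised doubts about this \cite{DMW21}.

Rehman and Friesecke \cite{RF26} recently took up the mathematical justification of the method. They regularize the collision singularities, construct a Moser transport map and deduce approximability by RealNVP flows \cite{DSB17} in the Wasserstein distance. Three questions remain.
\begin{itemize}
\item \textbf{Size:} Can the number of parameters be polynomial in $N$, also when energy barriers make molecular dynamics exponentially slow?
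\item \textbf{Reweighting:} A small Wasserstein distance says nothing about $\rho/q$. Approximation in $L^1$ is conjectured in \cite{RF26}, but even this would not control the variance of the weights. Can the weights be bounded?
\item \textbf{Numerical invertibility:} Trained flows can have exploding inverses \cite{BVW21}. Whether this can be avoided at moderate cost in high dimension is the closing question of \cite{RF26}. Do small flows with a moderate condition number exist at all?
\end{itemize}

We answer these questions in terms of two physical quantities. One is the number $K$ of windows into which the system is split, typically one for each metastable state. The other is the largest relaxation time $\tau$ \emph{within} a window while the interaction is switched on. Let $M$ bound the parameters of the force field and of the windows. Theorem~\ref{thm:main} provides a RealNVP flow with
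\[
\text{size}\ \le\ (NMK\tau/\eps)^{O(1)},\qquad \sup_x\frac{\rho(x)}{q(x)}\le 1+\eps .
\]
It uses no auxiliary variables, $\rho$ is the density of the singular potential, and each layer is close to the identity. Theorem~\ref{thm:cond} addresses the third question. It gives $L^1$ error $\eps$ with four layers, polynomial size, and polynomial Lipschitz constants for the complete flow and its inverse. In section~\ref{sec:ex} we bound $K$ and $\tau$ for two classes of systems.

To our knowledge, no polynomial size bound for RealNVP flows was available under such hypotheses, even for general log-concave targets. The universality theorems in \cite{TIT20,KMR21,ITT23,DWSK24} give no such bound. Lee, Pabbaraju, Sevekari and Risteski \cite{LPSR21} construct well-conditioned coupling flows for log-concave targets, in the Wasserstein distance, after doubling the dimension and without stating a bound on the number of layers. Geshkovski and Ruiz-Balet \cite{GR26} obtain total variation estimates for neural ODEs, with constants depending on the dimension and, exponentially, on a Sobolev norm of order above $d/2+2$. On the other side, annealed importance sampling \cite{Nea01}, stochastic normalizing flows \cite{WKN20}, tempering \cite{WSH09} and Langevin dynamics started from data \cite{KLV24} exploit fast local relaxation, but they give neither an invertible map of configuration space nor the density of their output.

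Several ingredients of the proof are known. Moser's method \cite{Mos65} along an annealing path leads to a weighted Poisson equation, as in \cite{VJ08,Lue10,AV24}. Turning a Feynman--Kac formula into a network by freezing its random numbers is the technique of \cite{GHJW23}. The decomposition of vector fields into shears and overshears comes from complex analysis \cite{AL92}.

Two observations make these tools yield polynomial bounds. First, bounded weights only require the continuity equation to hold as an \emph{inequality}. We prove this inequality at every point: by relaxation where the energy is low, and by a favourable sign near collisions. Second, we never approximate the transport map, whose Lipschitz constant can be exponentially large. We only follow the density along the computed trajectory. Errors then add up, and Gronwall's inequality is not needed. The same stability lets us round the flow to a lattice of polynomial resolution, which leads to the bound on the condition number.

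\section{Molecular systems and their relaxation times}\label{sec:md}

By a \emph{network of size $S$} we mean a feedforward ReLU network with at most $S$ neurons and $S$ nonzero weights, all of modulus at most $S$.

We scale the container so that the configuration space is $\Omega=[-\frac12,\frac12]^d$ with $d\ge2$; for molecules, $d=3N$. The Boltzmann density is
\[
\rho=e^{-H}\Big/\int_\Omega e^{-H}\quad\text{on }\Omega,\qquad \rho=0\quad\text{outside }\Omega,
\]
where $H:\Omega\to[0,\infty]$ is the energy in units of $k_BT$. Fix an exponent $\kappa\ge1$. We call $H$ \emph{admissible with parameter $M\ge2$} if for all $E\ge2$:
\begin{itemize}
\item[(H1)] $\min(H,E)$ is $(ME)^\kappa$-Lipschitz;
\item[(H2)] the set $\{H>(ME)^\kappa\}$ has volume at most $1/E$;
\item[(H3)] $\min(H,E)$ is uniformly within $1/E$ of a network of size $(ME)^\kappa$.
\end{itemize}
The main example is the force field considered in \cite{RF26},
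\begin{equation}\label{eq:ff}
\begin{aligned}
U={}&\sum_{\rm bonds}b\,(\ell-\bar\ell)^2+\sum_{\rm angles}a\,(\alpha-\bar\alpha)^2+\sum_{\rm torsions}c\,\chi\,[1+\cos(n\phi-\bar\phi)]\\
&+\sum_{i<j}\Bigl(\frac{q_iq_j}{r_{ij}}+\frac{A_{ij}}{r_{ij}^{12}}-\frac{B_{ij}}{r_{ij}^{6}}\Bigr),\qquad A_{ij}>0 .
\end{aligned}
\end{equation}
We have made one change. A torsion angle is undefined, and discontinuous, where three consecutive atoms are collinear. The factor $\chi=\min(1,M\sin\alpha\sin\alpha')$, with $\alpha,\alpha'$ the two adjacent bond angles, switches the term off there.

\begin{proposition}[Force fields are admissible]\label{prop:ff}
Let the atoms lie in a box of side $D$ at inverse temperature $\beta$. Suppose that $N$, $\beta^{\pm1}$, $D^{\pm1}$, $1/A_{ij}$, the multiplicities $n$ and the moduli of all coefficients in \eqref{eq:ff} are at most $M$. Then $H(x)=\beta U(Dx)+{\rm const}$ is admissible with an absolute exponent $\kappa$.
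\end{proposition}

\begin{proof}[\bf Proof]
After adding constants of size $M^{O(1)}$, all terms are nonnegative, and by Young's inequality each pair term is at least $A_{ij}r_{ij}^{-12}/2$. So a pair term of $H$ exceeds $E$ when $r_{ij}\le r_E$, for some $r_E=(ME)^{-O(1)}$. Cap each pair term at $E$. Each bonded term is $(ME)^{O(1)}$-Lipschitz on the set where its atoms are at least $r_E$ apart. For torsions this holds because $\chi$ compensates the factors $1/\sin\alpha$ and $1/\sin\alpha'$ in $\nabla\phi$. Extend the term from that set to a nonnegative function with the same Lipschitz constant.

These changes leave $\min(H,E)$ unchanged, which proves (H1). There are $M^{O(1)}$ terms. Each is a $\Lambda$-Lipschitz function $f$ of at most twelve variables, with $\Lambda=(ME)^{O(1)}$, and is approximated by the network $\max_y(f(y)-\Lambda|x-y|_1)$, where $y$ runs over a grid. This gives (H3). Finally $H\le M^{O(1)}(1+r^{-12})$ when all distances exceed $r$, and the remaining set has volume at most $M^{O(1)}r^3$. This gives (H2).
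\end{proof}

The \emph{relaxation time} of a probability measure $\mu$ on $\Omega$ is the least $\tau$ such that
\begin{equation}\label{eq:poinc}
\Var_\mu f\le\tau\int_\Omega|\nabla f|^2\,d\mu\qquad\text{for all smooth }f .
\end{equation}
It is the inverse spectral gap of overdamped Langevin dynamics with reflecting walls. For log-concave densities on $\Omega$ it is at most $d/\pi^2$, by the weighted Payne--Weinberger inequality \cite{FNT12}.

An \emph{annealing scheme with $K$ windows} consists of bias potentials $W_1,\dots,W_K:[0,1]\times\Omega\to\R$ with
\begin{equation}\label{eq:ends}
W_k(0,\cdot)=0,\qquad \sum_{k=1}^K e^{-W_k(1,\cdot)}=1 .
\end{equation}
Each $W_k$ is required to be bounded by $M$, to be $M$-Lipschitz, and to be within $1/E$ of a network of size $(ME)^\kappa$ for all $E\ge2$. The scheme has \emph{relaxation time at most $\tau$}, where $\tau\ge1$, if \eqref{eq:poinc} holds for all the measures
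\begin{equation}\label{eq:mu}
\mu_{k,\lambda}\propto e^{-\lambda H-W_k(\lambda,\cdot)},\qquad 1\le k\le K,\quad 0<\lambda\le1 .
\end{equation}

The choice $K=1$, $W_1=0$ is plain cooling from infinite temperature. In general $\rho$ is a mixture of the $\mu_{k,1}$, and $W_k$ is a restraint which holds the system in its $k$-th metastable state, as in umbrella sampling \cite{TV77}. Nothing is assumed about transitions between windows. Unlike for tempering \cite{WSH09}, a window which matters at $\lambda=1$ may be exponentially improbable at higher temperatures.

\section{Coupling flows and efficiently representable functions}

For a partition of the coordinates into two blocks $a$ and $b$, a \emph{coupling layer} is a map
\[
(x_a,x_b)\mapsto\bigl(x_a,\ e^{s(x_a)}\odot x_b+t(x_a)\bigr),
\]
whose conditioners $s$ and $t$ are networks. Its log-Jacobian is the sum of the components of $s$. A \emph{RealNVP flow} $F$ is a composition of such layers, with partitions that may vary from layer to layer. Its size is the sum of the sizes of the conditioners. With $\gamma$ the standard Gaussian density and $G=F^{-1}$, the generated density is
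\[
q(x)=\gamma(G(x))\,e^{J(x)},
\]
where $J(x)$ is the sum of the log-Jacobians of the inverse layers along the trajectory of $x$. The function $q$ is continuous and positive.

A layer is \emph{elementary} if it changes one coordinate, either by $x_i\mapsto x_i+t$ or by $x_i\mapsto e^sx_i$. The inverse of an elementary layer is elementary. Given layers $G_1,\dots,G_\ell$, a \emph{$w$-orbit} is a sequence $x^0,\dots,x^\ell$ with $|x^j-G_j(x^{j-1})|\le w$. Its log-Jacobian $J$ is the sum of the log-Jacobians of the $G_j$ at $x^{j-1}$.

From now on we fix an admissible $H$, an annealing scheme, and $\eps\in(0,1)$. We put
\[
P=(dMK\tau/\eps)^{C},
\]
with $C=C(\kappa)$ sufficiently large. The symbol $\poly$ denotes a positive quantity bounded by $P^{O(1)}$. All implied constants depend on $\kappa$ only, and not on $C$. In particular $P$ may be assumed larger than any such constant.

A function $f:\R^n\to\R$, $n\le d+1$, is called \emph{efficient} if $\|f\|_\infty$ and ${\rm Lip}\,f$ are at most $\poly$, and for each $\delta\in(0,1)$ it is within $\delta$ of a network of size $(P/\delta)^{O(1)}$ on $[-1/\delta,1/\delta]^n$. The following operations preserve efficiency:
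\begin{itemize}
\item sums and maxima of $\poly$ many functions, and affine substitutions with coefficients at most $\poly$;
\item composition with a function of one or two variables which is bounded and Lipschitz with constant $\poly$ on the relevant range, and in particular products;
\item partial differentiation, if the second derivatives are at most $\poly$ (use difference quotients).
\end{itemize}
The next lemma adds expectations to this list, and controls the Lipschitz constant of the network. Its use of shifted grids is similar to \cite{FGHS22}.

\begin{lemma}[Freezing the randomness]\label{lem:freeze}
Let $\|f\|_\infty,\,{\rm Lip}\,f\le\Lambda\le\poly$. Suppose that for each $\delta$ there is a random network, of size and supremum norm $(P/\delta)^{O(1)}$, whose mean is within $\delta$ of $f$ on $[-1/\delta,1/\delta]^n$. Then $f$ is efficient. The approximating networks can be chosen bounded by $\Lambda$ and with Lipschitz constant $(P/\delta)^{O(1)}$.
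\end{lemma}

\begin{proof}[\bf Proof]
Put a grid of mesh $w=(\delta/P)^{O(1)}$ on the box, with $\Lambda w\sqrt n\le\delta$. It has $(P/\delta)^{O(n)}$ points. By Hoeffding's inequality and a union bound, some average of $(P/\delta)^{O(1)}$ realizations is within $2\delta$ of $f$ at all grid points. Clip this average to $[-\Lambda,\Lambda]$ and call it $\mathcal N$.

Divide each interval of the one-dimensional grid into $n+1$ equal pieces, coloured $0,\dots,n$. Let $r_j$ be the piecewise linear function which climbs from one grid value to the next on the middle third of each piece of colour $j$, is constant elsewhere, and satisfies $|r_j(y)-y|\le w$. Let $\chi_j$ be $0$ on these middle thirds, $1$ outside the interiors of the pieces of colour $j$, and linear in between. After clipping $x$ to the box, set
\[
\hat f(x)=\max_{0\le j\le n}\ \min\Bigl\{\mathcal N\bigl(r_j(x_1),\dots,r_j(x_n)\bigr),\ -\Lambda+2\Lambda\min_i\chi_j(x_i)\Bigr\}.
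\]
Where $\min_i\chi_j(x_i)=0$, the $j$-th term equals $-\Lambda$. Elsewhere the argument of $\mathcal N$ is a locally constant grid point within $w\sqrt n$ of $x$. Hence each term is at most $f+3\delta$ and has Lipschitz constant at most $6\Lambda(n+1)/w$. For every $x$ some colour $j$ is avoided by all $n$ coordinates, and then the $j$-th term is at least $f-3\delta$. Replace $\delta$ by $\delta/3$.
\end{proof}

In particular, every efficient function has approximating networks with these two additional properties.

\section{Theoretical results}

We regularize the annealing path, find an efficient velocity field for it, and discretize this field by coupling layers. The main theorems follow in section~\ref{sec:main}.

\subsection{The regularized path}

Let $\bar H=\min(H,P^3)$ and $\lambda_0=1/P$. Extend $\bar H$ and $W_k$ to $x\in\R^d$ by reflection in the faces of $\Omega$, so that they become $2$-periodic in each coordinate. Extend $W_k$ constantly in $\lambda$ beyond $[0,1]$. Convolve with a product of smooth even bumps of width $1/\poly$, in $x$ and in $(\lambda,x)$ respectively. This gives smooth functions with the same symmetries and
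\[
|\tilde H-\bar H|\le 1/P,\qquad|\tilde W_k-W_k|\le 1/P,\qquad 0\le\tilde H\le P^3,\qquad|\tilde W_k|,\ |\partial_\lambda\tilde W_k|\le M .
\]
Their derivatives of each fixed order are at most $\poly$, and they are efficient by (H1), (H3) and Lemma~\ref{lem:freeze}. Define
\[
V_k=\lambda\tilde H+\tilde W_k,\qquad Z_k(\lambda)=\int_\Omega e^{-V_k},\qquad p_{k,\lambda}=\frac{e^{-V_k}}{Z_k(\lambda)},\qquad p_\lambda=\sum_k\omega_k\,p_{k,\lambda},
\]
where $\omega_k=Z_k(1)/\sum_lZ_l(1)$. The weights $\omega_k$ do not depend on $\lambda$, so no mass will have to pass from one window to another. By (H2) with $E=2$, and since $C$ is large,
\begin{equation}\label{eq:Z}
e^{-P}\le Z_k(\lambda)\le e^M,\qquad \int_\Omega e^{-H}\ge e^{-P}.
\end{equation}

Capping the energy might create traps near the collision set. What survives of \eqref{eq:poinc} is a weak Poincar\'e inequality in the sense of \cite{RW01}.

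\begin{lemma}[Properties of the regularization]\label{lem:reg}
{\rm a)} On $\Omega$ we have $\rho\le e^\eps p_1$ and $p_{\lambda_0}\le e^\eps$.\\[1mm]
{\rm b)} For $\lambda\in[\lambda_0,1]$, $p=p_{k,\lambda}$ and smooth $f$,
\begin{equation}\label{eq:weak}
\Var_pf\le4\tau\int_\Omega|\nabla f|^2p+e^{-P^2/2}\|f\|_\infty^2 .
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof]
a) By \eqref{eq:ends}, $p_1=e^{-\bar H+O(1/P)}/\int e^{-\bar H}$. Moreover $e^{-H}\le e^{-\bar H}\le e^{-H}+e^{-P^3}$. With \eqref{eq:Z} this gives the first inequality. Next, $V_k(\lambda_0,\cdot)\ge-(M+1)/P$ everywhere. By (H2) with $E=4/\eps$, we have $V_k(\lambda_0,\cdot)\le((4M/\eps)^\kappa+M+2)/P$ on a set of volume at least $1-\eps/4$. For large $C$ this gives $p_{k,\lambda_0}\le e^\eps$.

b) Let $m=e^{-\lambda H-W_k}$, and let $c$ be the mean of $f$ under $\mu_{k,\lambda}$. Since $\lambda P^3\ge P^2$, we have $m\le2e^{-V_k}$ and $e^{-V_k}\le2m+2e^{M-P^2}$. Hence \eqref{eq:poinc} gives
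\[
\int(f-c)^2e^{-V_k}\le2\tau\int|\nabla f|^2m+8e^{M-P^2}\|f\|_\infty^2\le4\tau\int|\nabla f|^2e^{-V_k}+8e^{M-P^2}\|f\|_\infty^2 .
\]
Divide by $Z_k(\lambda)$ and use \eqref{eq:Z}.
\end{proof}

\subsection{The damped Moser field}

\begin{proposition}[An efficient velocity field]\label{prop:field}
For each $\lambda\in[\lambda_0,1]$ there is a smooth $2$-periodic vector field $v=v_\lambda$ such that
\begin{equation}\label{eq:sub}
\partial_\lambda p_\lambda+\dv(p_\lambda v)\le p_\lambda/P\qquad\text{at every point.}
\end{equation}
Its components are efficient, their derivatives of each fixed order are at most $\poly$, and $v_i=0$ on the faces $x_i=\pm\frac12$. Furthermore $\log p_\lambda$ is efficient, and its first and second derivatives in $(\lambda,x)$ are at most $\poly$.
\end{proposition}

\begin{proof}[\bf Proof]
We first treat one window. Write $V=V_k(\lambda,\cdot)$, $Z=Z_k(\lambda)$, $p=p_{k,\lambda}$, and $\langle\cdot\rangle$ for the mean under $p$. Let
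\[
\calL=\Delta-\nabla V\cdot\nabla,\qquad g=\partial_\lambda\log p_{k,\lambda}=\langle\tilde H+\partial_\lambda\tilde W_k\rangle-(\tilde H+\partial_\lambda\tilde W_k).
\]
Then $\langle g\rangle=0$ and $\|g\|_\infty\le2P^3$. With $T=P^8$, let $u$ be the unique smooth periodic solution of the damped Poisson equation
\begin{equation}\label{eq:poisson}
u/T-\calL u=g .
\end{equation}
By uniqueness $u$ has the reflection symmetries of $V$ and $g$, so $\partial_iu=0$ on the faces $x_i=\pm\frac12$. Put $\psi=u/T$. Then
\begin{equation}\label{eq:resid}
\partial_\lambda p+\dv(p\nabla u)=p\,(g+\calL u)=p\,\psi .
\end{equation}
Integration gives $\langle\psi\rangle=0$. The maximum principle gives $\|\psi\|_\infty\le2P^3$, and therefore $\|\calL\psi\|_\infty=\|\psi-g\|_\infty/T\le4P^{-5}$.

\medskip\noindent\emph{Step 1: derivatives.}
The heat semigroup satisfies $\|\nabla e^{s\Delta}f\|_\infty\le(\pi s)^{-1/2}\|f\|_\infty$ in every dimension. Integrating against $e^{-\Lambda^2s}$ gives $\|\nabla f\|_\infty\le\Lambda^{-1}\|(\Lambda^2-\Delta)f\|_\infty$ for smooth periodic $f$. Insert $\Delta f=\calL f+\nabla V\cdot\nabla f$ and choose $\Lambda=1+2\|\nabla V\|_\infty$. The gradient term is absorbed, and
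\[
\|\nabla f\|_\infty\le2\Lambda\|f\|_\infty+2\|\calL f\|_\infty .
\]
Apply this to $f=\partial^\alpha u$. By \eqref{eq:poisson}, $\calL\partial^\alpha u$ involves only derivatives of $V$ and $g$, and derivatives of $u$ of order at most $|\alpha|$. By induction, the derivatives of $u$ of each fixed order are at most $\poly$.

\medskip\noindent\emph{Step 2: $\psi\le1/P$.}
Suppose that $\psi$ attains a maximum larger than $1/P$ at $x^*\in\Omega$. There $\calL\psi\le0$, so $g(x^*)\ge\psi(x^*)>0$. This forces $x^*$ to have low energy:
\[
\tilde H(x^*)\le\langle\tilde H\rangle+2M,\qquad\text{hence}\qquad V(x^*)\le\langle V\rangle+4M .
\]
As $\Omega$ has volume one, $\langle V\rangle+\log Z=-\int p\log p\le0$. Thus $p(x^*)\ge e^{-4M}$. By Step 1 there is a cube $B\subset\Omega$ of side $1/\poly$, containing $x^*$, on which $\psi\ge3/(4P)$ and $p\ge e^{-4M-1}$.

Let $\psi_s=e^{s\calL}\psi$. At time $s=P^3$ we have $\|\psi_s-\psi\|_\infty\le s\|\calL\psi\|_\infty\le1/(4P)$. So $\psi_s\ge1/(2P)$ on $B$, and since $d,M\le P$,
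\begin{equation}\label{eq:lower}
\langle\psi_s^2\rangle\ge(2P)^{-2}e^{-4M-1}|B|\ge e^{-O(P\log P)} .
\end{equation}
On the other hand $\langle\psi_s\rangle=0$ and $\|\psi_s\|_\infty\le\|\psi\|_\infty$ for all $s$, so \eqref{eq:weak} gives
\[
\frac{d}{ds}\langle\psi_s^2\rangle=-2\langle|\nabla\psi_s|^2\rangle\le-\frac1{2\tau}\Bigl(\langle\psi_s^2\rangle-e^{-P^2/2}\|\psi\|_\infty^2\Bigr).
\]
Since $\tau\le P$, at $s=P^3$ we get $\langle\psi_s^2\rangle\le8P^6e^{-P^2/2}$. This contradicts \eqref{eq:lower} for large $P$.

\medskip\noindent\emph{Step 3: $u$ is efficient.}
Given $\delta$, let $0<\theta<\delta$ and $n_*=\lceil\theta^{-2}\rceil$. For $x\in[-1/\delta,1/\delta]^d$ consider the chain
\[
X_0=x,\qquad X_{n+1}=X_n-\theta\,b(X_n)+\sqrt{2\theta}\,\xi_n\qquad(n<n_*),
\]
with independent $\xi_n$ uniform on $\{\pm1\}^d$. Here $b$, and $\hat g$ below, are networks bounded by $\poly$. The chain therefore stays in a box of side $(P/\theta)^{O(1)}$, and we take $b$ and $\hat g$ within $\theta$ of $\nabla V$ and $g$ on that box. Taylor's formula and Step 1 give
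\[
\EE[u(X_{n+1})\mid X_n]=u(X_n)+\theta\calL u(X_n)+O(\poly\,\theta^{3/2}).
\]
With $a=(1+\theta/T)^{-1}$, equation \eqref{eq:poisson} turns this into
\[
u(X_n)=a\,\theta\,\hat g(X_n)+a\,\EE[u(X_{n+1})\mid X_n]+O(\poly\,\theta^{3/2}).
\]
We iterate, using $\sum_na^n\le1+T/\theta$ and $a^{n_*}\le T\theta$, and obtain
\[
u(x)=\EE\sum_{n<n_*}\theta\,a^{n+1}\hat g(X_n)+O(\poly\,\theta^{1/2}).
\]
The error is at most $\delta$ for a suitable $\theta=\delta^2/\poly$. For fixed signs, the sum is a network in $x$ of size $(P/\delta)^{O(1)}$, bounded by $\poly$. Lemma~\ref{lem:freeze} shows that $u$ is efficient, and then so are its first derivatives.

\medskip\noindent\emph{Step 4: combining the windows.}
Let $u_k$ be the solution for window $k$, and put
\[
v=\sum_k\frac{\omega_k\,p_{k,\lambda}}{p_\lambda}\,\nabla u_k .
\]
Summing \eqref{eq:resid} with weights $\omega_k$ and using Step 2 gives \eqref{eq:sub}. The functions $a_k=\log(\omega_kp_{k,\lambda})$ are efficient by \eqref{eq:Z}. Their derivatives of each fixed order in $(\lambda,x)$ are at most $\poly$, because those of $\log Z_k$ are polynomials in moments of $\lambda$-derivatives of $V_k$. With $a_*=\max_ka_k$ we have
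\[
\log p_\lambda=a_*+\log\sum_ke^{a_k-a_*},\qquad \frac{\omega_kp_{k,\lambda}}{p_\lambda}=e^{a_k-\log p_\lambda}.
\]
These formulas use the exponential only on $(-\infty,0]$ and the logarithm only on $[1,K]$, so both functions are efficient. Their derivatives are polynomials in the derivatives of the $a_k$ and in the ratios $\omega_kp_{k,\lambda}/p_\lambda\in[0,1]$. All assertions follow.
\end{proof}

\subsection{Discretization by coupling layers}

A coupling layer can move a coordinate only affinely in that coordinate, whereas $v_i$ depends nonlinearly on $x_i$. We get around this with the help of one other coordinate. Only two variables at a time are expanded in a Fourier series, so the number of terms stays polynomial.

\begin{lemma}[One Euler step]\label{lem:euler}
Let $v$ be a $2$-periodic field with efficient components, whose derivatives up to order four are at most $\poly$, and with $v_i=0$ on the faces $x_i=\pm\frac12$. Let $\delta=1/\poly$. There is $h_0=1/\poly$ such that for each $h\le h_0$ there are elementary layers $G_1,\dots,G_\ell$ of total size $\poly$ with the following property. Every $h^2$-orbit starting at $x\in\Omega$ stays in a cube $[-R,R]^d$, $R\le\poly$, and satisfies
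\[
x^\ell\in\Omega,\qquad|x^\ell-x-hv(x)|\le h\delta,\qquad|J-h\dv v(x)|\le h\delta .
\]
The conditioners are bounded and Lipschitz with constant $\poly$ on that cube, and $|s|\le\frac12$.
\end{lemma}

\begin{proof}[\bf Proof]
Put $\delta'=\delta/(20d)$. For each $i$ choose $j\ne i$, and write $x'$ for the other $d-2$ coordinates. Expand $v_i$ in a Fourier series in $(x_i,x_j)$, with terms
\[
A_{mn}(x')\cos\pi(mx_i+nx_j)+B_{mn}(x')\sin\pi(mx_i+nx_j).
\]
The coefficients are bounded by $\poly\,(1+|m|+|n|)^{-4}$. They are averages of efficient functions, hence efficient by Lemma~\ref{lem:freeze}. Keeping $\poly$ many terms changes $v$ and $\dv v$ by at most $\delta'/4$.

A term with $m=0$ contributes a divergence-free field $\varphi\,e_i$ with $\varphi$ independent of $x_i$. Its time-$h$ map is one translation layer.

A term with $m\ne0$ contributes $f(y_\alpha,x')\,e_i$, where $y_\alpha=x_i+\alpha x_j$ and $\alpha=n/m$. Let $\nu_\alpha=e_j-\alpha e_i$; the variable $y_\alpha$ is constant in this direction. With $f'=\partial_yf$, the product rule gives
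\begin{equation}\label{eq:AL}
f(y_\alpha,x')\,e_i=x_j\,f'(y_\alpha,x')\,\nu_\alpha-\frac{\partial}{\partial\alpha}\Bigl[f(y_\alpha,x')\,\nu_\alpha\Bigr],
\end{equation}
where the function $f$ is held fixed in the derivative. The first field on the right has divergence $f'$, as does the left side. The field in brackets is divergence-free for every $\alpha$. We replace $\partial/\partial\alpha$ by a difference quotient with step $1/\poly$. In total this changes the field by at most $\delta'/4$ on $\Omega$, and it does not change the divergence.

We are left with fields $\varphi(y_\alpha,x')\,\nu_\alpha$ and $x_j\,\varphi(y_\alpha,x')\,\nu_\alpha$, with $\varphi$ efficient and $|\alpha|\le\poly$. The time-$h$ map of such a field consists of three elementary layers:
\[
x_i\mapsto x_i+\alpha x_j;\qquad x_j\mapsto x_j+h\varphi(x_i,x')\ \ \text{or}\ \ x_j\mapsto e^{h\varphi(x_i,x')}x_j;\qquad x_i\mapsto x_i-\alpha x_j .
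\]
Its log-Jacobian is $0$ or $h\varphi$, which is $h$ times the divergence. Since the divergence involves no derivative of $\varphi$, we can replace every $\varphi$ by a network from Lemma~\ref{lem:freeze}, at a total cost of $\delta'/4$ in both field and divergence.

We now have $\poly$ many fields $X$. They and their divergences are bounded and Lipschitz with constant $\poly$ on $[-1,1]^d$, and nothing so far depends on $h$. Compose their time-$h$ maps. Along an $h^2$-orbit each map displaces the point by $hX+O(\poly\,h^2)$ and contributes $h\dv X+O(\poly\,h^2)$ to $J$. Between these maps the point stays within $\poly\,h$ of $x$, so $X$ and $\dv X$ may be evaluated at $x$ with the same error. For $h\le1/\poly$ we obtain both estimates with $\delta'$ in place of $\delta$.

Finally $|v_i(x)|\le\poly\,(\frac12-|x_i|)$, so $x+hv(x)\in\Omega$ for small $h$. The orbit thus ends within $h\delta'$ of $\Omega$. Append the $d$ layers $x_i\mapsto e^{-4h\delta'}x_i$. They return it to $\Omega$, because $(\frac12+h\delta')e^{-4h\delta'}+dh^2\le\frac12$ for small $h$. They change the endpoint and $J$ by at most $5dh\delta'$.
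\end{proof}

Let $\gamma_\sigma$ be the centred Gaussian density with covariance $\sigma^2I$, where $\sigma^2=\eps/(8d)$. By Chebyshev's inequality it gives $\Omega$ mass at least $1-\eps/2$.

\begin{proposition}[Stable discrete transport]\label{prop:disc}
There are elementary layers $G_1,\dots,G_\ell$ of total size $\poly$, and numbers $R\le\poly$ and $w_0=1/\poly$, such that every $w_0$-orbit starting in $\Omega$ stays in $[-R,R]^d$, ends in $\Omega$, and satisfies
\begin{equation}\label{eq:key}
\gamma_\sigma(x^\ell)\,e^{J}\ge e^{-3\eps}\,p_1(x^0).
\end{equation}
The conditioners obey the bounds of Lemma~\ref{lem:euler}.
\end{proposition}

\begin{proof}[\bf Proof]
Decrease $\lambda$ from $1$ to $\lambda_0$ in equal steps $h=1/\poly$, and at each step apply Lemma~\ref{lem:euler} to $-v_\lambda$. Put $w_0=h^2$. Suppose that a step takes $x\in\Omega$ to $\bar x\in\Omega$ with log-Jacobian $\bar J$. By Taylor's formula,
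\begin{align*}
&\log p_{\lambda-h}(\bar x)+\bar J-\log p_\lambda(x)\\
&\qquad=-h\bigl(\partial_\lambda\log p_\lambda+v_\lambda\cdot\nabla\log p_\lambda+\dv v_\lambda\bigr)(x)+O\bigl(\poly\,(h\delta+h^2)\bigr).
\end{align*}
The factor $\poly$ comes from Proposition~\ref{prop:field} and does not depend on $\delta$ or $h$. Choose first $\delta$ and then $h$ small. By \eqref{eq:sub} the right side is then at least $-2h/P$. The left sides telescope. With Lemma~\ref{lem:reg}\,a), the total log-Jacobian $J'$ of these steps satisfies
\[
e^{\eps}e^{J'}\ge e^{-2/P}p_1(x^0).
\]

It remains to pass from the uniform density to $\gamma_\sigma$. Repeat the construction with $H=0$ and the single bias $W(\lambda,x)=(1-\lambda)|x|^2/(2\sigma^2)$. Its parameter is $(d/\eps)^{O(1)}$, and the measures \eqref{eq:mu} are log-concave, so the same $P$ and $h$ can be used. Lemma~\ref{lem:reg}\,b) and Proposition~\ref{prop:field} remain valid, since their proofs did not use \eqref{eq:ends}. The regularized path $p'_\lambda$ satisfies $p_1'\ge e^{-2/P}$ and $p'_{\lambda_0}\le e^\eps\gamma_\sigma$ on $\Omega$. Hence the log-Jacobian $J''$ of this second stage satisfies $e^\eps\gamma_\sigma(x^\ell)e^{J''}\ge e^{-4/P}$. Multiplying the two inequalities gives \eqref{eq:key}.
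\end{proof}

\subsection{Main results}\label{sec:main}

\begin{theorem}[Polynomial size and bounded weights]\label{thm:main}
Let $H$ be admissible with parameter $M$, for instance the force field \eqref{eq:ff}. Suppose that it has an annealing scheme with $K$ windows and relaxation time at most $\tau$. Then for every $\eps\in(0,1)$ there is a RealNVP flow $F:\R^d\to\R^d$ of size $(dMK\tau/\eps)^{O(1)}$ such that $q=F_\sharp\gamma$ satisfies
\begin{equation}\label{eq:dom}
\rho(x)\le(1+\eps)\,q(x)\qquad\text{for all }x\in\R^d .
\end{equation}
Each layer and its inverse differ from the identity by an $\eps$-Lipschitz map, on a cube containing all trajectories of $F$ that end in $\Omega$. The exponent depends only on $\kappa$.
\end{theorem}

Inequality \eqref{eq:dom} implies
\[
\|\rho-q\|_{L^1}\le2\eps,\qquad \int\rho\log\frac\rho q\le\eps,\qquad\Var_q\Bigl(\frac\rho q\Bigr)\le\eps .
\]
So the relative effective sample size is at least $1/(1+\eps)$. Rejection sampling from $q$ gives exact independent Boltzmann samples after $1+\eps$ trials on average. Without knowing the partition function one can run the Metropolis chain with proposal $q$, which is within $\eps^n$ of $\rho$ in total variation after $n$ steps \cite{MT96}. No bound in the opposite direction is possible for \eqref{eq:ff}, since $q$ is positive and $\rho$ vanishes at collisions.

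\begin{proof}[\bf Proof]
Let $G$ be the composition of the layers in Proposition~\ref{prop:disc}, followed by $x\mapsto x/\sigma$, and let $F=G^{-1}$. Applying \eqref{eq:key} to exact orbits and using Lemma~\ref{lem:reg}\,a), we get $q\ge e^{-3\eps}p_1\ge e^{-4\eps}\rho$ on $\Omega$. Outside $\Omega$ there is nothing to prove.

An elementary layer is the $m$-fold composition of the layer whose conditioner is divided by $m$, and the new intermediate points lie between the old ones. On $[-R/\sigma,R/\sigma]^d$ the new layers and their inverses differ from the identity by maps with Lipschitz constant $\poly/m$. A suitable $m\le\poly$ makes this at most $\eps$. Finally replace $\eps$ by $\eps/8$.
\end{proof}

The Lipschitz constant of the complete flow in Theorem~\ref{thm:main} may still be exponentially large. If the error is measured in $L^1$, this can be avoided.

\begin{theorem}[Polynomial size and polynomial condition number]\label{thm:cond}
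Under the assumptions of Theorem~\ref{thm:main} there are a number $S\le(dMK\tau/\eps)^{O(1)}$ and a RealNVP flow $F$ of size $S$ such that
\[
\|F_\sharp\gamma-\rho\|_{L^1}\le\eps .
\]
The flow has four layers, which alternate between two fixed halves of the coordinates. For each $r>0$, both $F$ and $F^{-1}$ have Lipschitz constant at most $S(1+r)^4$ on the ball of radius $r$ about the origin.
\end{theorem}

The idea is to round the flow of Proposition~\ref{prop:disc} to an injection between boxes of nearly equal mass, and to carry out this injection in one go. We use the lattice under the graph of a density, as in \cite{Nea12}, the rounding of shears from \cite{CDSY98}, and Bennett's device of erasing data by running an inverse computation \cite{Ben73}. Storing discrete information in the coordinates of a coupling flow appears in \cite{KMR21}.

\begin{proof}[\bf Proof]
Take $G_j$, $\ell$, $R\ge1$ and $w_0$ from Proposition~\ref{prop:disc}, and write $p=p_1$. Since $p$ is a probability density on $\Omega$ and $\log p$ is $\poly$-Lipschitz, $p\le P^{O(d)}$. Choose $w=1/\poly$ such that $1/w$ is an even integer, $w\le w_0/(\ell P)$, and $\log p$ and $\log\gamma_\sigma$ vary by at most $1/P$ on each cell $c+[0,w)^d$ with $c\in w\Z^d\cap\Omega$. We identify a cell with its corner $c$. Rounding the weights of a network of size $\poly$ to $\poly$ binary digits gives a Boolean circuit of size $\poly$ which evaluates it at lattice points of $[-R,R]^d$ to any prescribed accuracy $1/\poly$.

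\medskip\noindent\emph{Step 1: a lattice bijection.}
We lift each $G_j$ to a bijection of $w\Z^d\times\Z$, with points $(x,y)$. For a translation layer, evaluate $t$ by a circuit, round it to $w\Z$, and leave $y$ fixed. For a scaling layer acting on $x_i$, compute from the other coordinates a rational $\zeta\in[\frac12,2]$ with $|\zeta-e^s|\le w/R$. Apply to $(x_i/w,y)\in\Z^2$ the four shears in
\[
\begin{pmatrix}\zeta&0\\0&1/\zeta\end{pmatrix}=
\begin{pmatrix}1&\zeta-\zeta^2\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-1/\zeta&1\end{pmatrix}
\begin{pmatrix}1&\zeta-1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\1&1\end{pmatrix},
\]
rounding each increment to an integer. This is a bijection of $\Z^2$ at distance $O(1)$ from the diagonal map. If one of the unchanged coordinates lies outside $[-R,R]$, let the lifted layer act as the identity.

Call the composition $\hat G$. In any of its orbits $(x^j,y^j)$ with $x^0\in\Omega$, the points $x^j$ form a $w_0$-orbit. Along such orbits, and for $y^0$ with $\poly$ digits, both $\hat G$ and $\hat G^{-1}$ are computed by circuits of size $\poly$.

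\medskip\noindent\emph{Step 2: boxes.}
Split the coordinates into blocks $a$ and $b$ of sizes $d_a=\lfloor d/2\rfloor$ and $d_b=\lceil d/2\rceil$. Put
\[
Y=(\ell dP)^d,\qquad Q=P(\ell+1)(3R)^d\,Y .
\]
Since $\log p$ is efficient, circuits of size $\poly$ compute positive integers $m(c)$ and $m'(c)$ with
\[
0\le m(c)-\bigl(Qp(c)\bigr)^{1/d_a}\le2,\qquad 0\le m'(c)-\bigl(e^{4\eps}Q\gamma_\sigma(c)\bigr)^{1/d_b}\le2 .
\]
These integers are bounded by some $m_*\le\poly$, because $Q$, $p$ and $\gamma_\sigma$ are at most $P^{O(d)}$.

Divide each cell $c$ contained in $\Omega$ into $n(c)=m(c)^{d_a}$ \emph{source boxes}, by cutting every $a$-direction into $m(c)$ equal parts. Label them $(c,y)$, $0\le y<n(c)$, in lexicographic order. In the same way, cut each cell $c'$ in the $b$-directions into $n'(c')=m'(c')^{d_b}$ \emph{target boxes} $(c',y')$. If $n(c)>Y$, then $m(c)\ge dP$ and hence $n(c)\le e^{O(1/P)}Qp(c)$. Likewise $n'(c')>Y$ implies $n'(c')\le e^{4\eps+O(1/P)}Q\gamma_\sigma(c')$.

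Discard a source box if the orbit of its label has $y^j<Y$ for some $j\ge0$. At the first such $j$ we have $0\le y^j<Y$. By injectivity, at most $(\ell+1)(3R/w)^dY$ boxes are discarded. Each has $p$-mass at most $2w^d/Q$, so their total mass is at most $2/P$.

Let $(c,y)$ be a retained box and $(c',y')=\hat G(c,y)$. Each scaling layer multiplies the last variable by $e^{-s+O(1/(\ell P))}$. Also $Y\le y<n(c)$. So \eqref{eq:key} gives
\[
Y\le y'\le e^{-J+O(1/P)}\,y\le e^{-J+O(1/P)}Qp(c)\le e^{3\eps+O(1/P)}Q\gamma_\sigma(c')<n'(c').
\]
Thus $(c',y')$ labels a target box. Let $x\mapsto z$ be the coordinatewise increasing affine map of the source box onto this target box. Its Jacobian is $n(c)/n'(c')$, and
\begin{equation}\label{eq:boxes}
\gamma_\sigma(z)\,\frac{n(c)}{n'(c')}\ge e^{-5\eps}p(x).
\end{equation}

\medskip\noindent\emph{Step 3: four layers.}
Each block is at most twice as long as the other. So the $b$-part $c_b$ of a cell can be encoded by a vector $[c_b]\in(4\Z)^{d_a}$ with entries $O(w^{-2})$, using one entry for at most two coordinates. Encode $c'_a$ by $[c'_a]\in(4\Z)^{d_b}$ in the same way. All coordinates of $x$ and $z$ lie in $(-1,1)$, so the sum of a block and a code determines both. On the retained boxes, $x\mapsto z$ is the composition
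\begin{align*}
(x_a,\ x_b)&\mapsto(x_a+[c_b],\ x_b)\mapsto(x_a+[c_b],\ z_b+[c'_a])\\
&\mapsto(z_a,\ z_b+[c'_a])\mapsto(z_a,\ z_b).
\end{align*}
Each arrow acts on one block by $\xi\mapsto e^{s}\odot(\xi+t)$, which is the form of an inverse coupling layer. We check that the other block determines $s$ and $t$.
\begin{itemize}
\item First arrow: $x_b$ determines $c_b$.
\item Second arrow: $x_a$ and $c_b$ determine $(c,y)$, and $\hat G$ gives $(c',y')$.
\item Third arrow: $z_b$ and $c'_a$ determine $(c',y')$, and $\hat G^{-1}$ gives $(c,y)$.
\item Fourth arrow: $z_a$ determines $c'_a$.
\end{itemize}

Let $\Theta$ be the part of $\bigcup_{m\le m_*}(w/m)\Z$ in a sufficiently large interval of length $\poly$. It has $\poly$ points. The computations above only need to know between which points of $\Theta$ each input coordinate lies. A piecewise linear function of one variable provides each bit of this information exactly, at distance at least $\delta$ from $\Theta$. ReLU neurons simulate Boolean gates exactly. Each component of $t$ lies in $\Theta$, and each component of $s$ is $\pm\log m$ with $m\le m_*$, so a table of size $\poly$ returns the exact values.

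Let $\chi$ be a piecewise linear, $1/\delta$-Lipschitz function with values in $[0,1]$. We take it to vanish within $\delta$ of $\Theta$ and outside the convex hull of $\Theta$, and to equal $1$ at the points of the hull at distance at least $2\delta$ from $\Theta$. For input $\xi$, clip each output to $\pm\Lambda\min_i\chi(\xi_i)$, where $\Lambda=\log m_*$ for $s$ and $\Lambda=\max_{\vartheta\in\Theta}|\vartheta|$ for $t$. The unclipped output is locally constant wherever this bound is positive, so the clipped one is $\Lambda/\delta$-Lipschitz.

The four resulting maps agree with the arrows above, Jacobians included, unless a coordinate of $x$ or $z$ is within $2\delta$ of $\Theta$. All boxes have sides at least $w/m_*$, so this affects a fraction at most $\poly\,\delta$ of each source box. Choose $\delta=1/\poly$ so that the fraction is at most $1/P$.

Let $F$ be the inverse of the composition, with the dilation by $\sigma$ absorbed into its first two layers. By \eqref{eq:boxes}, $q\ge e^{-5\eps}p$ outside a set of $p$-mass $O(1/P)$. Together with $\rho\le e^\eps p$ this gives $\|q-\rho\|_{L^1}=O(\eps)$, and we rescale $\eps$. In every layer $e^{\pm s}$ and $t$ are bounded and Lipschitz with constant $\poly$. So each layer, and its inverse, maps the ball of radius $r$ into the ball of radius $\poly\,(1+r)$ with Lipschitz constant $\poly\,(1+r)$. Composing four of them completes the proof.
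\end{proof}

\section{Examples}\label{sec:ex}

For the following two systems the hypothesis on relaxation times can be verified. The first has high barriers, and the second has collision singularities.

\subsection{Many convex wells}

\begin{corollary}[Mixtures of log-concave densities]\label{cor:wells}
Let $\rho\propto\sum_{k=1}^Ke^{-H_k}$ on $\Omega$. Suppose that each $H_k$ is convex, bounded by $M$, $M$-Lipschitz, and within $1/E$ of a network of size $(ME)^\kappa$ for all $E\ge2$. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:cond} hold with size $(dMK/\eps)^{O(1)}$.
\end{corollary}

\begin{proof}[\bf Proof]
Add a common constant to the $H_k$ so that $H=-\log\sum_ke^{-H_k}$ is nonnegative, and let $W_k=\lambda(H_k-H)$. These data satisfy the conditions of section~\ref{sec:md} with parameter $(MK)^{O(1)}$ and an exponent depending only on $\kappa$. The measures $\mu_{k,\lambda}\propto e^{-\lambda H_k}$ are log-concave, so we may take $\tau=d$.
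\end{proof}

The wells may have different shapes and depths. They may be separated by barriers of height proportional to $M$, which Langevin dynamics needs a time exponential in $M$ to cross.

\subsection{The soft-sphere gas}

\begin{corollary}[A gas at fixed density]\label{cor:gas}
Let $N$ atoms interact through $U=\sum_{i<j}A\,r_{ij}^{-12}$ in a cubic box of volume $N/\varrho$. Fix $A,\beta,\varrho>0$ with
\[
\varrho\cdot\tfrac{4\pi}3\,\Gamma(\tfrac34)\,(\beta A)^{1/4}\le\tfrac13 .
\]
Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:cond} hold with size $(N/\eps)^{O(1)}$, up to a constant factor depending on $A$, $\beta$ and $\varrho$.
\end{corollary}

\begin{proof}[\bf Proof]
It suffices to treat a density $\rho'$ with $\rho\le(1+O(\eps))\rho'$. In scaled coordinates write $H=\sum_{i<j}\varphi(x_i-x_j)$, now with $x_i\in\R^3$. The hypothesis says that $I=\int_{\R^3}(1-e^{-\varphi})\le1/(3N)$. Replace $\varphi$ by $\min(\varphi,\log(3N^2/\eps))$ and call the resulting energy $H_c$. Let $m=e^{-\lambda H_c}$, and let $m_i\ge m$ be the same weight with the interactions of atom $i$ deleted. Then
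\begin{equation}\label{eq:ins}
\tfrac23\,m_i\le(1-NI)\,m_i\le\int m\,dx_i\le m_i .
\end{equation}
At $\lambda=1$ this shows that under $m/\!\int m$ the cap is active for some pair with probability at most $\eps/2$. Hence $\rho\le(1+\eps)\,m/\!\int m$.

Consider the chain which resamples a random atom from its conditional law under $m$. We use path coupling \cite{BD97}, as was done for hard spheres in \cite{KMM03}. By \eqref{eq:ins}, moving one atom changes the conditional law of another by at most $3I/2\le1/(2N)$ in total variation. So the chain contracts the expected Hamming distance by the factor $1-1/(2N)$. Being reversible, it has spectral gap at least $1/(2N)$.

For smooth $f$, let $\bar f$ be its mean under $m/\!\int m$, let $f_i$ be its Lebesgue average over $x_i$, and put $D_i=\int(f-f_i)^2m_i$. The gap gives
\[
\int(f-\bar f)^2m\le2\sum_i\int(f-f_i)^2m\le2\sum_iD_i .
\]
With \eqref{eq:ins} we also obtain
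\[
\int(f-\bar f)^2m_i\le D_i+\tfrac32\int(f_i-\bar f)^2m\le4D_i+3\int(f-\bar f)^2m\le10\sum_jD_j .
\]
Since $m_i$ does not depend on $x_i$, the Poincar\'e inequality on the unit cube gives $D_i\le\int|\nabla f|^2m_i$. Now define $V$ by
\[
(1+\eps)\,e^{-V(\lambda,\cdot)}=m+\frac\eps N\sum_im_i .
\]
In this ensemble one atom is occasionally allowed to pass through the others. The last three estimates show that its relaxation time is at most $12N/\eps$ for every $\lambda$. Take the energy $H'=V(1,\cdot)$ and the single bias $W_1=V-\lambda H'$. These satisfy the conditions of section~\ref{sec:md} with parameter polynomial in $N/\eps$. By \eqref{eq:ins}, the Boltzmann density $\rho'$ of $H'$ satisfies $\rho\le(1+\eps)(1+\frac32\eps)\rho'$.
\end{proof}

\section{Discussion and conclusions}

Dimension, collision singularities and barriers between a moderate number of metastable states do not by themselves force a Boltzmann generator to be large. If each state can be annealed in polynomial time, a RealNVP flow of polynomial size has uniformly bounded importance weights. Another flow of polynomial size achieves $L^1$ accuracy with a polynomial condition number.

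These results have limits. The exponents are large, and we have not tried to optimize them. We bound $K$ and $\tau$ only in the examples above; for a glass, or a molecule with exponentially many relevant conformations, they need not be polynomial. We also prove nothing about training by gradient descent. The flow of Theorem~\ref{thm:main} is assembled directly from the energy, the biases, frozen Langevin noise and the free energies of the windows.

Our two theorems concern different flows. We do not know whether one flow of polynomial size can have both the pointwise bound \eqref{eq:dom} and a polynomial condition number.

\end{document}
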